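# Sharp Regularity of Multipliers in Upper Subdifferential Optimality Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Upper subdifferential optimality conditions assign a multiplier to each Fréchet upper subgradient of the cost function, but they do not relate the multipliers of different subgradients. We study this relation at local minimizers of problems in Asplund spaces with $m<\infty$ constraints, under the basic qualification condition. The multipliers can be selected with locally bounded variation in the relative interior of any finite-dimensional convex set of upper subgradients. On a segment parameterized by $[-1,1]$ whose multipliers are bounded by $L$, the variation over $[-\theta,\theta]$ can be kept at most $4L\sqrt{m\ln(1/(1-\theta))}$. Piecewise linear examples show that this bound is sharp, up to an absolute constant, for all $m\ge2$ and $\theta\in(0,1)$. For $m=1$ there are concave and convex selections, and we characterize the compact multiplier graphs over finite-dimensional convex sets that can occur at minimizers. For $m=2$ the multiplier graph can be totally disconnected. For constraints with values in $\ell^2$, every selection can have infinite variation on every interval.

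**Mathematics Subject Classifications:** 49J52, 49K27, 90C46, 26B30.

**Key words:** variational analysis, upper subgradients, necessary optimality conditions, selections of multipliers, bounded variation, equilibrium constraints.

## 1 Introduction

We consider the problem
$$\text{minimize }\varphi(x)\ \text{ subject to }\ 0\in F(x),\tag{1.1}$$
where $X$ is an Asplund space, $\varphi\colon X\to\overline{\mathbb R}$ is finite at a feasible point $\bar x$, and $F\colon X\rightrightarrows\mathbb R^m$ has closed graph around $(\bar x,0)$. Geometric constraints enter through the domain of $F$ and are not counted in $m$. The *multipliers* of $x^*\in X^*$ form the set
$$\Lambda(x^*):=\{\lambda\in\mathbb R^m\mid -x^*\in D^*F(\bar x,0)(\lambda)\},\tag{1.2}$$
where $D^*$ is the normal coderivative. The basic qualification condition is
$$\Lambda(0)=\{0\}.\tag{1.3}$$
Mordukhovich [10, Theorem 4.1] proved that, under (1.3), a local minimizer satisfies the *upper subdifferential condition*
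$$\Lambda(x^*)\ne\emptyset\quad\text{for every }x^*\in\widehat\partial^+\varphi(\bar x).\tag{1.4}$$
He obtained conditions of the same form for functional and equilibrium constraints; see also [11, Chapter 5] and the recent application in [14].

Condition (1.4) treats the upper subgradients one at a time. We ask how much more local optimality forces upon the mapping $\Lambda$. Without optimality, any nonempty compact set can be its graph over a finite-dimensional compact upper subdifferential (Theorem 4.1(i)). At a local minimizer satisfying (1.3), we prove the following.

**(A) Bounded variation.** Over any finite-dimensional convex set of upper subgradients, $\Lambda$ has a selection of locally bounded variation in the relative interior. Let $x_t^*$, $t\in[-1,1]$, be a segment of upper subgradients whose multipliers have norm at most $L$. Then for each $\theta\in(0,1)$ some selection satisfies
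$$\operatorname{Var}(\lambda;[-\theta,\theta])\le4L\sqrt{mJ},\qquad J:=\ln\frac1{1-\theta}.\tag{1.5}$$
Any one prescribed linear functional of the multiplier can also be made concave in $x^*$, possibly by another selection (Theorems 3.2 and 3.3).

**(B) One constraint.** For $m=1$ there are a concave selection $a$ and a convex selection $b$ such that every $\lambda$ with $b(x^*)\le\lambda\le a(x^*)$ is a multiplier of $x^*$. For compact graphs over finite-dimensional convex sets, optimality implies nothing further (Theorem 4.1(ii)).

**(C) Limits of improvement.** For every $m\ge2$ and $\theta\in(0,1)$ there is a piecewise linear problem in which the jumps of every selection on $[-\theta,\theta]$ add up to at least $L\sqrt{mJ}/300$. Statement (A) fails when $\mathbb R^m$ is replaced by $\ell^2$. For $m=2$ it can happen that no selection is continuous on any interval (Theorems 5.3–5.5).

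The dependence of multipliers on upper subgradients is familiar in quasidifferentiable programming, where it is known that they cannot in general be chosen constant; see Dolgopolik [3] and the references there. Refinements of limiting multiplier rules such as [1, 7, 9] use additional tangential or directional information. Our conditions use only the sets (1.2). We know of no earlier result on how regular the dependence on $x^*$ can be made for general closed constraints.

The proof of (A) combines three known ideas: the relation between multipliers and exact penalty parameters [2], the sharp augmented Lagrangian [13, Example 11.58], and averaging over a random linear perturbation. The last was used by Kalai and Vempala [8] to stabilize minimizers in online optimization.

Section 2 collects the tools, and Section 3 proves the selection theorems. Section 4 treats one constraint, and Section 5 contains the lower bounds. We write $|\cdot|$ for the Euclidean norm and $\sigma_C$ for the support function of a set $C$.

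## 2 Preliminaries

We use the notation of [10]. Thus $\widehat N$ and $\widehat\partial$ are the Fréchet normal cone and subdifferential, and $\widehat\partial^+\varphi:=-\widehat\partial(-\varphi)$; these sets are convex. For locally closed sets and Lipschitz functions in Asplund spaces, the basic constructions $N$ and $\partial$ are the sequential weak$^*$ outer limits of $\widehat N$ and $\widehat\partial$. The relation $\lambda\in\Lambda(x^*)$ means that $-(x^*,\lambda)\in N((\bar x,0);\operatorname{gph}F)$.

Besides Ekeland's principle [4], we need three known facts.

**(F1)** If $\bar x$ is a local solution to (1.1), then $-\widehat\partial^+\varphi(\bar x)\subset\widehat N(\bar x;F^{-1}(0))$; see [10, Theorem 3.1(i)].

**(F2)** Under (1.3), $F$ is metrically regular around $(\bar x,0)$; see [11, Theorem 4.18]. Hence there is $\kappa>0$ such that each $(x,y)\in\operatorname{gph}F$ near $(\bar x,0)$ admits $x'\in F^{-1}(0)$ with $\|x-x'\|\le\kappa|y|$.

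**(F3)** Let $\xi$ be a local minimizer of a Lipschitz function $\psi$ on a locally closed subset $G$ of an Asplund space, and let $\eta>0$. Then there are points $\xi^1$ and $\xi^2\in G$ within $\eta$ of $\xi$ such that $\widehat\partial\psi(\xi^1)+\widehat N(\xi^2;G)$ contains an element of norm at most $\eta$; see [11, Theorem 2.33].

We also use the following direct consequence of the definition:
$$g_1\le g_2\text{ near }\xi,\quad g_1(\xi)=g_2(\xi)\quad\Longrightarrow\quad\widehat\partial g_1(\xi)\subset\widehat\partial g_2(\xi).\tag{2.1}$$

Our selections are built from norm limits of Fréchet normals; cf. [6]. Let $M(x^*)$ consist of those $\lambda$ for which there are $\xi_k\to(\bar x,0)$ in $\operatorname{gph}F$ and $\xi_k^*\in\widehat N(\xi_k;\operatorname{gph}F)$ with $\|\xi_k^*+(x^*,\lambda)\|\to0$. Then $M(x^*)\subset\Lambda(x^*)$, and the graph of $M$ is a norm-closed cone. Under (1.3) each $M(x^*)$ is compact, since normalizing an unbounded sequence in it would give a unit vector in $M(0)$.

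For a function $\lambda$ on an interval $I$, let $\operatorname{Var}(\lambda;I)$ be the supremum of $\sum_i|\lambda(t_i)-\lambda(t_{i-1})|$ over finite increasing sequences in $I$. The *jump* of $\lambda$ at an interior point $t$ is $\lim_{h\downarrow0}\operatorname{diam}\lambda([t-h,t+h])$. The sum of the jumps at distinct points does not exceed the variation.

All our examples have one form. Let $V,Y$ be Hilbert spaces, let $C\subset V$ be nonempty, compact and convex, and let $f\colon V\times Y\to\mathbb R$ be Lipschitz with $f(0,0)=0$. Consider
$$\text{minimize }\mu-\sigma_C(v)\ \text{ subject to }\ (v,y,\mu)\in\operatorname{epi}f,\quad -y=0.\tag{2.2}$$
This is (1.1) with a concave cost, $F(v,y,\mu):=\{-y\}$ on $\operatorname{epi}f$, and $F:=\emptyset$ elsewhere. The upper subgradients at the origin are $x_p^*:=(-p,0,1)$ with $p\in C$. Since $D^*F(0,0)(\lambda)=(0,-\lambda,0)+N(0;\operatorname{epi}f)$, we have
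$$\Lambda(x_p^*)=\{\lambda\mid(p,\lambda)\in\partial f(0,0)\}.\tag{2.3}$$
Condition (1.3) holds because $f$ is Lipschitz. The origin is a global minimizer whenever $f(\cdot,0)\ge\sigma_C$.

## 3 Optimality Conditions with Regular Selections of Multipliers

Throughout this section, $\bar x$ is a local solution to (1.1), condition (1.3) holds, and $U:=\widehat\partial^+\varphi(\bar x)$. In the proofs we take $\bar x=0$, put $G:=\operatorname{gph}F$, and use the norm $\|\xi\|:=\|x\|+|y|$ for $\xi=(x,y)$.

Call $\rho\ge0$ *admissible* for $(x^*,z)\in U\times\mathbb R^m$ if, for every $\varepsilon>0$,
$$\langle x^*,x\rangle+\langle z,y\rangle+\rho|y|\ge-\varepsilon\|\xi\|\quad\text{for all }\xi=(x,y)\in G\text{ near }0.\tag{3.1}$$
By (F1) and (F2), the number $\kappa\|x^*\|+|z|$ is admissible. The admissible numbers form a closed half-line, whose left endpoint we denote by $u(x^*,z)$.

The left side of (3.1) is linear in $(x^*,z,\rho)$. Hence $u$ is *jointly convex* on $U\times\mathbb R^m$. It is also $1$-Lipschitz in $z$. The next lemma turns this convex function into a source of multipliers.

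**Lemma 3.1 (multipliers from exact penalty thresholds).** *For each $(x^*,z)\in U\times\mathbb R^m$ there is $\lambda=\lambda(x^*,z)\in M(x^*)$ with $|\lambda-z|=u(x^*,z)$ and with the following property. If $\lambda\ne z$ and $e:=(\lambda-z)/|\lambda-z|$, then*
$$u(x^*,z')\ge u(x^*,z)-\langle e,z'-z\rangle=\langle e,\lambda-z'\rangle\quad\text{for all }z'\in\mathbb R^m.\tag{3.2}$$
*In particular, $z-\lambda$ is a subgradient at $z$ of the convex function $\Phi(x^*,\cdot)$, where $\Phi:=u^2/2$.*

**Proof.** Write $u:=u(x^*,z)$. If $u=0$, then $-(x^*,z)\in\widehat N(0;G)$, and we take $\lambda=z$.

Let $u>0$, and fix $\delta\in(0,1/4)$ with $\delta^2<u$. Since $u-\delta^2$ is not admissible, there are $\varepsilon\in(0,\delta)$ and points $\xi_k=(x_k,y_k)\to0$ in $G$ such that
$$\langle x^*,x_k\rangle+\langle z,y_k\rangle+(u-\delta^2)|y_k|<-\varepsilon\|\xi_k\|.\tag{3.3}$$
Since $u$ is admissible, the convex function
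$$\psi(\xi):=\langle x^*,x\rangle+\langle z,y\rangle+u|y|+\varepsilon\|\xi\|$$
is nonnegative on the intersection of $G$ with a small closed ball around $0$. We may assume that this intersection is closed. By (3.3), $0\le\psi(\xi_k)<\delta^2|y_k|$ for large $k$. Thus $y_k\ne0$, and after passing to a subsequence $y_k/|y_k|\to e_\delta$.

Ekeland's principle gives $\xi_k'\in G$ with $\|\xi_k'-\xi_k\|\le\delta|y_k|$ that, for large $k$, locally minimizes $\psi+\delta\|\cdot-\xi_k'\|$ on $G$. Apply (F3) with $\eta=\delta|y_k|\le\delta$. We obtain $\xi_k^1=(x_k^1,y_k^1)$ and $\xi_k^2\in G$, both within $2\delta|y_k|$ of $\xi_k$. In particular, $y_k^1\ne0$ and
$$\Big|\frac{y_k^1}{|y_k^1|}-\frac{y_k}{|y_k|}\Big|\le4\delta.$$
Every subgradient of $\psi+\delta\|\cdot-\xi_k'\|$ at $\xi_k^1$ lies within $2\delta$ of $(x^*,z+uy_k^1/|y_k^1|)$. Therefore, for large $k$,
$$\operatorname{dist}\big(-(x^*,z+ue_\delta);\widehat N(\xi_k^2;G)\big)\le(3+5u)\delta,\tag{3.4}$$
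and $\xi_k^2\to0$.

Now fix $z'$. For large $k$, inequality (3.1) holds at $\xi_k$ for the triple $(x^*,z',u(x^*,z'))$ and the same $\varepsilon$. Subtract (3.3), divide by $|y_k|$, and pass to the limit to get
$$u(x^*,z')+\langle e_\delta,z'-z\rangle\ge u-\delta^2.\tag{3.5}$$
Finally, let $\delta\downarrow0$ along a sequence for which $e_\delta\to e$. By (3.4), $\lambda:=z+ue$ belongs to $M(x^*)$, and (3.5) gives (3.2). The last assertion follows from $s^2/2\ge u^2/2+u(s-u)$ with $s=u(x^*,z')$. $\square$

**Theorem 3.2 (multipliers of bounded variation).** *Under the assumptions of this section the following hold:*

(i) *On every finite-dimensional convex set $C\subset U$, the mapping $M$, and hence $\Lambda$, has a selection of class $BV_{\rm loc}$ on the relative interior of $C$.*

(ii) *Let $t\mapsto x_t^*$ be an affine map of $[-1,1]$ into $U$, and let $L>0$ bound the norms of the elements of $M(x_{-1}^*)\cup M(x_1^*)$. Then for every $\theta\in(0,1)$ there is a selection $\lambda(t)\in M(x_t^*)\subset\Lambda(x_t^*)$ on $[-\theta,\theta]$ satisfying (1.5).*

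**Proof.** By Lemma 3.1,
$$\lambda(x^*,z)=z-\nabla_z\Phi(x^*,z)\tag{3.6}$$
whenever $\Phi(x^*,\cdot)$ is differentiable at $z$.

To prove (i), identify the relative interior of $C$ with an open set $O\subset\mathbb R^d$. Since $\Phi$ is convex, $\nabla\Phi\in BV_{\rm loc}(O\times\mathbb R^m)$; see [5, Section 6.3]. Hence $\nabla_z\Phi(\cdot,z)\in BV_{\rm loc}(O)$ for almost every $z$. This standard slicing property follows from mollification, Fatou's lemma, and lower semicontinuity of the variation. By Fubini's theorem, for almost every $z$ formula (3.6) holds almost everywhere in $O$. For any $z$ with both properties, $\lambda(\cdot,z)$ is the required selection.

To prove (ii), write $\Phi(t,z)$ for $\Phi(x_t^*,z)$. Lemma 3.1 gives $u(x^*_{\pm1},0)\le L$, so $u(x_t^*,z)\le L+|z|$ for all $t\in[-1,1]$.

For $h\in(0,1)$, let $\Phi_h$ be the convolution of $\Phi((1-h)t,z)$ with a nonnegative mollifier supported in the ball of radius $h$. It is smooth and convex on a neighborhood of $[-1,1]\times\mathbb R^m$. Put $B:=\{z\mid|z|\le L\}$ and $R:=2L+h$. On $[-1,1]\times B$ we have $0\le\Phi_h\le R^2/2$ and $|\nabla_z\Phi_h|\le R$.

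Let $\mathbb E$ denote the average over $z\in B$. Integration by parts and the divergence theorem give
$$\int_{-1}^1(1-|t|)\,\partial_t^2\Phi_h\,dt=\Phi_h(1,z)+\Phi_h(-1,z)-2\Phi_h(0,z)\le R^2,$$
$$\mathbb E\,\Delta_z\Phi_h(t,\cdot)\le\frac{mR}{L}.$$
The Hessian of $\Phi_h$ is positive semidefinite, so $|\partial_t\nabla_z\Phi_h|^2\le\partial_t^2\Phi_h\cdot\Delta_z\Phi_h$. By the Cauchy–Schwarz inequality,
$$\mathbb E\int_{-\theta}^\theta|\partial_t\nabla_z\Phi_h|\,dt\le R\Big(\frac{mR}L\int_{-\theta}^\theta\frac{dt}{1-|t|}\Big)^{1/2}=R\sqrt{\frac{2mRJ}{L}}.\tag{3.7}$$
The right side tends to $4L\sqrt{mJ}$ as $h\downarrow0$.

Let $T$ be a countable dense subset of $[-\theta,\theta]$ containing both endpoints. For almost every $z$, all the functions $\Phi(t,\cdot)$ with $t\in T$ are differentiable at $z$. For such $z$ and $t$ we have $\nabla_z\Phi_h(t,z)\to\nabla_z\Phi(t,z)$, because every cluster point is a subgradient of $\Phi(t,\cdot)$ at $z$.

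By (3.6), (3.7), and Fatou's lemma, there is such a $z\in B$ for which $t\mapsto\lambda(x_t^*,z)$ has variation at most $4L\sqrt{mJ}$ on $T$. Extend this function to the remaining points by right limits along $T$. The extension has the same variation. It is a selection of $M$ because the graph of $M$ is closed. $\square$

The next condition holds on the whole upper subdifferential, whatever its dimension.

**Theorem 3.3 (concave components of multipliers).** *Under the assumptions of this section, for every unit vector $d\in\mathbb R^m$ there is a selection $\lambda$ of $\Lambda$ on $U$ such that $\langle d,\lambda(\cdot)\rangle$ is concave. If $m=1$, there are a concave function $a$ and a convex function $b$ on $U$ with*
$$\{a(x^*),b(x^*)\}\cup\{\lambda\mid b(x^*)\le\lambda\le a(x^*)\}\subset\Lambda(x^*)\quad\text{for all }x^*\in U.\tag{3.8}$$

**Proof.** The functions $k-u(\cdot,kd)$, $k\in\mathbb N$, are concave and nondecreasing in $k$. For fixed $x^*$, the vectors $\lambda_k:=\lambda(x^*,kd)$ lie in the compact set $M(x^*)$, so
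$$k-u(x^*,kd)=k-|\lambda_k-kd|=\langle d,\lambda_k\rangle+o(1).$$
The limit $a_d(x^*)$ is therefore finite and concave in $x^*$. It equals $\langle d,\lambda\rangle$ for any cluster point $\lambda\in M(x^*)$ of $(\lambda_k)$. This proves the first assertion.

For $m=1$ put $a:=a_1$ and $b:=-a_{-1}$; both are selections. Suppose that $u(x^*,z)>0$, and take $\lambda,e$ from Lemma 3.1. If $e=-1$, then (3.2) with $z'=k$ gives $a(x^*)\le\lambda<z$. If $e=1$, then (3.2) with $z'=-k$ gives $b(x^*)\ge\lambda>z$. Hence $b(x^*)\le z\le a(x^*)$ implies $u(x^*,z)=0$, and so $z\in M(x^*)$. $\square$

These results strengthen the upper subdifferential part of [10, Corollary 4.3] for finite-dimensional range spaces. No qualification condition is needed in this form.

**Corollary 3.4 (Lipschitzian constraints).** *Let $\bar x$ locally minimize $\varphi$ subject to $x\in\Omega$ and $f(x)\in\Theta$. Assume that $X$ is Asplund, that $f\colon X\to\mathbb R^m$ is Lipschitz around $\bar x$, and that $\Omega,\Theta$ are locally closed. Then there is $\lambda_0\in\{0,1\}$ such that the solutions $\lambda$ of*
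$$-\lambda_0x^*\in\partial\langle\lambda,f\rangle(\bar x)+N(\bar x;\Omega),\qquad\lambda\in N(f(\bar x);\Theta),\qquad(\lambda_0,\lambda)\ne0,$$
*regarded as a multifunction of $x^*\in\widehat\partial^+\varphi(\bar x)$, admit the selections described in Theorem 3.2(i) and in the first assertion of Theorem 3.3.*

**Proof.** Put $F(x,s):=\{f(x)-s\}$ on $\Omega\times\Theta$ and $F:=\emptyset$ elsewhere. The coderivative sum rule and scalarization [11, Proposition 3.12 and Theorem 1.90] give
$$D^*F((\bar x,f(\bar x)),0)(\lambda)\subset\big[\partial\langle\lambda,f\rangle(\bar x)+N(\bar x;\Omega)\big]\times\big[N(f(\bar x);\Theta)-\lambda\big].$$
If (1.3) holds for $F$, apply the two theorems to the upper subgradients $(x^*,0)$ and take $\lambda_0=1$. Otherwise a nonzero element of $\Lambda(0)$ gives a constant selection with $\lambda_0=0$. $\square$

The equilibrium constraints $0\in f(x,y)+\partial\psi(g(x,y))$ of [10, Corollary 5.6] are covered by taking the mapping $(g,-f)$ and the set $\Theta=\operatorname{gph}\partial\psi$.

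## 4 The Exact Condition for One Constraint

Let $C\subset\mathbb R^n$ be nonempty, compact and convex. We call $\Gamma\subset C\times\mathbb R^m$ the *multiplier graph* of (1.1) at $\bar x$ if there is an affine bijection $p\mapsto x_p^*$ of $C$ onto $\widehat\partial^+\varphi(\bar x)$ such that
$$\Gamma=\{(p,\lambda)\mid p\in C,\ \lambda\in\Lambda(x_p^*)\}.$$
Condition (1.4) says only that $\Gamma$ projects onto $C$.

**Theorem 4.1 (realization of multiplier graphs).** *Let $\Gamma\subset C\times\mathbb R^m$ be nonempty and compact.*

(i) *$\Gamma$ is the multiplier graph at a feasible point of a finite-dimensional problem (2.2).*

(ii) *Let $m=1$. Then $\Gamma$ is the multiplier graph at a local minimizer of some problem (1.1) satisfying (1.3) if and only if there are a concave $a\colon C\to\mathbb R$ and a convex $b\colon C\to\mathbb R$ with*
$$\operatorname{gph}a\cup\operatorname{gph}b\cup\{(p,\lambda)\mid p\in C,\ b(p)\le\lambda\le a(p)\}\subset\Gamma.\tag{4.1}$$
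*In that case the problem can be chosen finite-dimensional and of the form (2.2).*

**Proof.** The necessity in (ii) is Theorem 3.3. For the sufficiency we first construct a function whose Fréchet subgradients all lie in $\Gamma$.

The upper semicontinuous hull of $a$ and the lower semicontinuous hull of $b$ are obtained by taking limits along segments from a fixed relative interior point of $C$; see [12, Theorem 7.5]. Since $\Gamma$ is closed, the hulls also satisfy (4.1). We may thus assume that the hypograph $E_a$ of $a$ and the epigraph $E_b$ of $b$ are closed.

Put $f_0:=\min\{\sigma_{E_a},\sigma_{E_b}\}$ on $\mathbb R^n\times\mathbb R$. Then $f_0(v,y)$ equals $\sigma_{E_a}(v,y)$ for $y\ge0$ and $\sigma_{E_b}(v,y)$ for $y\le0$. It is Lipschitz because $a$ and $b$ are bounded, and $f_0(\cdot,0)=\sigma_C$.

Let $(p,\lambda)\in\widehat\partial f_0(v,y)$. By (2.1), this pair is a maximizer of $\langle p,v\rangle+\lambda y$ over $E_a$ if $y\ge0$, and over $E_b$ if $y\le0$. Hence $\lambda=a(p)$ if $y>0$, $\lambda=b(p)$ if $y<0$, and $b(p)\le\lambda\le a(p)$ if $y=0$. In every case $(p,\lambda)\in\Gamma$.

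We now insert the remaining points of $\Gamma$, proving (i) at the same time. Introduce an extra variable $s\in\mathbb R$ and put
$$g(v,s,y):=s\ \text{ in case (i)},\qquad g(v,s,y):=f_0(v,y)+|s|\ \text{ in case (ii)}.$$
Choose $(p_k,\lambda_k)\in\Gamma$ so that every point of $\Gamma$ is a cluster point of this sequence. Let $B_k$ be the closed ball with center $(0,4^{-k},0)$ and radius $4^{-k}/2$; these balls are disjoint. Let $h_k$ be half the distance to the complement of $B_k$, and let $l_k(v,s,y):=4^{-k}+\langle p_k,v\rangle+\langle\lambda_k,y\rangle$. Define the Lipschitz function
$$f:=\max\{g-h_k,\min\{l_k,g+h_k\}\}\ \text{ on }B_k,\qquad f:=g\ \text{ elsewhere}.$$
Near the center of $B_k$ we have $f=l_k$. Therefore $(p,0,\lambda)\in\partial f(0)$ for all $(p,\lambda)\in\Gamma$.

For the converse, it suffices to find $K$ such that every Fréchet subgradient $(p,\tau,\lambda)$ of $f$ satisfies
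$$\operatorname{dist}((p,\lambda);\Gamma)\le K|\tau|.\tag{4.2}$$
The max–min formula is valid in a neighborhood of $B_k$. At a point of $B_k$, the maximum and minimum rules for Clarke gradients express $(p,\tau,\lambda)$ as a convex combination of $(p_k,0,\lambda_k)$ and Clarke subgradients of $g\pm h_k$. The latter are uniformly bounded and have $s$-component at least $1/2$. This gives (4.2) on the balls.

Near any other nonzero point we have $f=g$, and at the origin we use that $f=g$ on $\{s\le0\}$. At all these points, $\tau\ge1$ in case (i) and $(p,\lambda)\in\Gamma$ in case (ii). Since the subgradients are bounded, (4.2) follows.

By (2.3), $\Gamma$ is the multiplier graph of (2.2) for this $f$ and the set $C\times\{0\}$. In case (ii) we have $h_k\le s$ on $B_k$, so $f(v,s,0)\ge\sigma_C(v)$. Thus the origin is a minimizer. $\square$

**Example 4.2 (a point excluded only by the selection condition).** In (2.2) take $C=[-1,1]$ and
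$$f(v,y):=\min\big\{\max\{v,0\}+y,\ \max\{-v,0\}-y\big\}.$$
By (2.1) and inspection of the points $(0,y)$ with $y\ne0$,
$$\partial f(0,0)=\big([0,1]\times\{1\}\big)\cup\big([-1,0]\times\{-1\}\big).$$
So (1.4) holds at the origin. The lower subdifferential condition of [10] holds too, since $\emptyset\ne\partial\varphi(0)\subset\widehat\partial^+\varphi(0)$. However, there is no concave selection, and Theorem 3.3 excludes the origin. Indeed, the feasible points $(v,0,0)$ have cost $-|v|$.

## 5 Lower Bounds for Two or More Constraints

The examples of this section come from functions of two variables. For a Lipschitz function $g\colon\mathbb R^2\to\mathbb R$ and $(p,q)\in\widehat\partial g(v,w)$, define the *intercept*
$$\gamma:=g(v,w)-pv-qw.$$
Let $S(g)$ be the closure of the set of triples $(p,q,\gamma)$ arising at points with $|w|\le1$. Let $E$ be the set of the four vectors $(\pm1,0)$, $(0,\pm1)$.

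**Lemma 5.1 (homogenization).** *Suppose that $g(v,0)-|v|$ is bounded and that $|q|\le2$ and $|\gamma|\le2$ for all Fréchet subgradients of $g$. Then there is a positively homogeneous Lipschitz function $f\colon\mathbb R\times\mathbb R^2\to\mathbb R$ with $f(v,0)=|v|$ such that every $(p,\lambda)\in\partial f(0,0)$ satisfies*
$$\lambda=\Big(\frac q2,\frac q2\Big)+(\gamma-6)e\quad\text{for some }(p,q,\gamma)\in S(g),\ e\in E.\tag{5.1}$$
*If $g$ is piecewise affine with finitely many pieces, then $f$ is piecewise linear.*

**Proof.** For $r>0$ put $\tilde g(v,w,r):=rg(v/r,w/r)-6r$. This function is locally Lipschitz, and its gradients $(p,q,\gamma-6)$ are bounded. It therefore extends to a Lipschitz function on $\{r\ge0\}$, with $\tilde g(v,0,0)=|v|$. It is $2$-Lipschitz in $w$ and decreases in $r$ at rate at least $4$. Define
$$f(v,y):=\tilde g\Big(v,\frac{y_1+y_2}2,\|y\|_\infty\Big).$$
Then $f(v,y)\le f(v,0)-2\|y\|_\infty$, so $f$ has no Fréchet subgradients at points with $y=0$.

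Let $y\ne0$, and choose $e\in E$ with $\langle e,y\rangle=\|y\|_\infty$. Consider the linear isomorphism
$$T(v',y'):=\Big(v',\frac{y_1'+y_2'}2,\langle e,y'\rangle\Big).$$
Since $\tilde g$ decreases in $r$, we have $f\le\tilde g\circ T$ near $(v,y)$, with equality at that point. By (2.1) and homogeneity, each Fréchet subgradient of $f$ at $(v,y)$ equals $T^*(p,q,\beta)$, where $(p,q,\beta)\in\widehat\partial\tilde g(\hat v,\hat w,1)$ and $|\hat w|\le1$.

Restricting $\tilde g$ to $\{r=1\}$ gives $(p,q)\in\widehat\partial g(\hat v,\hat w)$. Restricting it to the ray through $(\hat v,\hat w,1)$ gives $p\hat v+q\hat w+\beta=g(\hat v,\hat w)-6$, that is, $\beta=\gamma-6$. This proves (5.1) for Fréchet subgradients, and the representation passes to limits. The last assertion is clear from the formula for $f$. $\square$

In (5.1) one coordinate of $\lambda$ has modulus in $[3,9]$, and the other equals $q/2\in[-1,1]$. Thus $\lambda$ determines $(q,\gamma,e)$, and any two vectors of this form satisfy
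$$|\lambda|<10,\qquad|\lambda-\lambda'|\ge\frac{|q-q'|}2.\tag{5.2}$$

We next force $q$ to switch repeatedly between two interlacing grids.

**Lemma 5.2 (forced jumps).** *Let $\theta\in(0,1)$, let $J$ be as in (1.5), and let $N\ge J$ be an integer. Put $p_i:=1-\exp(-iJ/N)$ for $i=0,\dots,N$, so that $p_0=0$ and $p_N=\theta$. There is a positively homogeneous piecewise linear function $f\colon\mathbb R\times\mathbb R^2\to\mathbb R$ with the following properties:*

(a) *$f(v,0)=|v|$, and all $(p,\lambda)\in\partial f(0,0)$ satisfy $|p|\le1$ and $|\lambda|<10$.*

(b) *Every function $\lambda$ on $[0,\theta]$ whose graph lies in $\partial f(0,0)$ has a jump of size at least $\sqrt J/(8N)$ in each interval $(p_i,p_{i+1})$.*

**Proof.** Put
$$\rho:=\frac{\sqrt J}{4N}\le\frac14,\qquad\Delta_i:=p_{i+1}-p_i,\qquad v_0:=0,\qquad v_{i+1}:=v_i+\frac{6\rho^2}{\Delta_i}.$$
Since $1-\exp(-s)\ge s/2$ on $[0,1]$, we have
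$$\sum_{i=0}^{N-1}(1-p_i)(v_{i+1}-v_i)=\frac{6\rho^2N}{1-\exp(-J/N)}\le\frac34.\tag{5.3}$$

Let $h$ be the continuous function with $h(0)=0$ whose slope is $-1$ on $(-\infty,0)$, is $p_i+\Delta_i/2$ on $(v_i,v_{i+1})$, and is $1$ on $(v_N,\infty)$. For $j\in\{0,1\}$ put $d_j(v_i):=0$ if $i\equiv j\pmod2$ and $d_j(v_i):=\rho^2$ otherwise. Extend $d_j$ affinely between these points and by constants outside $[v_0,v_N]$. Finally, set
$$Q_j:=\{k\rho\mid k\in\mathbb Z,\ k\equiv j\ (\mathrm{mod}\ 2),\ |k\rho|\le1+\rho\},$$
$$g(v,w):=\min_{j\in\{0,1\}}\ \min_{q\in Q_j}\Big[h(v)+d_j(v)+qw+\frac{q^2}2\Big].$$

Let $(p,q)\in\widehat\partial g(v,w)$. Applying (2.1) to an active piece, with index $j$, we get
$$q\in Q_j,\qquad p\in\widehat\partial(h+d_j)(v),\qquad\gamma=h(v)-pv+d_j(v)+\frac{q^2}2.$$
So $p$ lies between the left and right slopes of $h+d_j$ at $v$. On $(v_i,v_{i+1})$ the slope is $p_i+\Delta_i/3$ or $p_i+2\Delta_i/3$. In particular, $|p|\le1$ and $|q|\le5/4$.

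To bound the intercept, note that $h(v)-pv=0$ for $v\le0$. For $v>0$, (5.3) gives $0\le v-h(v)\le3/4$. If $v\in(v_i,v_{i+1}]$, then $p>p_i$, and (5.3) also gives
$$0\le(1-p)v\le(1-p_i)v_{i+1}\le\frac34.$$
If $v>v_N$, then $p=1$. Hence $|h(v)-pv|\le3/4$ in all cases, and
$$|\gamma|\le\frac34+\frac1{16}+\frac{25}{32}<2.$$
Lemma 5.1 therefore applies and yields $f$ satisfying (a).

The list of slopes shows that each $p_i$ has an open neighborhood such that $p$ can lie in it only when $v=v_i$. For $|w|\le1$ we have $\operatorname{dist}(-w;Q_j)\le\rho$ and
$$\min_{q\in Q_j}\Big[qw+\frac{q^2}2\Big]=\frac{\operatorname{dist}(-w;Q_j)^2-w^2}2.$$
These minima for $j=0,1$ differ by at most $\rho^2/2$, while $d_0(v_i)$ and $d_1(v_i)$ differ by $\rho^2$. So at $(v_i,w)$ only the index $j\equiv i\pmod2$ is active.

Consequently every $(p,q,\gamma)\in S(g)$ has $q\in\rho\mathbb Z$, and $q/\rho\equiv i\pmod2$ when $p$ is near $p_i$. For any selection $\lambda$, the corresponding function $q$ is thus nonconstant on $(p_i,p_{i+1})$. It fails to be locally constant at some point of that interval. By (5.2), the jump of $\lambda$ there is at least $\rho/2$. $\square$

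Using such functions at different scales in orthogonal blocks makes their jumps add, while the norms of the multipliers add only in squares.

**Theorem 5.3 (sharpness of the variation bound).** *For every $m\ge2$ and $\theta\in(0,1)$ there are $L>0$ and a finite-dimensional problem (2.2), with $Y=\mathbb R^m$ and piecewise linear data, such that:*

(a) *the origin is a global minimizer satisfying (1.3);*

(b) *its upper subgradients form a segment $x_t^*$, $t\in[-1,1]$, and all their multipliers have norm at most $L$;*

(c) *the jumps in $(0,\theta)$ of every selection $\lambda(t)\in\Lambda(x_t^*)$ add up to at least*
$$\frac{L}{300}\sqrt{m\ln\frac1{1-\theta}}.$$

**Proof.** Let $k:=\lfloor m/2\rfloor\ge m/3$. For $n=1,\dots,k$, let $f_n$ be given by Lemma 5.2 with $N=N_n:=2^n\lceil J\rceil$. Put
$$f(v,y):=\sum_{n=1}^kf_n(v_n,y^n),\qquad C:=\{t(1,\dots,1)\mid|t|\le1\}\subset\mathbb R^k,$$
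where $y^1,\dots,y^k\in\mathbb R^2$ are consecutive blocks of $y$. For odd $m$, the last coordinate of $y$ is unused. Since $f(v,0)=\sum|v_n|\ge\sigma_C(v)$, assertion (a) holds.

The $n$th block of a subgradient of $f$ at the origin belongs to $\partial f_n(0,0)$, and its unused coordinate, if any, is zero. By (2.3), assertion (b) holds with $L:=10\sqrt k$.

For any selection, block $n$ provides $N_n$ distinct points with jumps at least $\sqrt J/(8N_n)$. Since $\sum_{j<n}N_j/2<N_n/2$, we can successively choose $N_n/2$ of these points that were not chosen for earlier blocks. The jumps at the chosen points add up to at least
$$\sum_{n=1}^k\frac{N_n}2\cdot\frac{\sqrt J}{8N_n}=\frac{k\sqrt J}{16}=\frac{L\sqrt{kJ}}{160}\ge\frac{L\sqrt{mJ}}{300}.\qquad\square$$

The conditions of [10] also apply to constraints with infinite-dimensional range. The next result shows that Theorem 3.2 does not extend to that setting, even for a surjective linear constraint between Hilbert spaces.

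**Theorem 5.4 (failure for infinitely many constraints).** *There is a problem (2.2) with $V=Y=\ell^2$ whose origin is a global minimizer satisfying (1.3) and whose upper subgradients at the origin form a segment. The multiplier sets over this segment are nonempty and uniformly bounded, but every selection has infinite variation on every nondegenerate subsegment.*

**Proof.** Let $f_n$ be given by Lemma 5.2 with $\theta=1/2$ and $N=2^n$. Put $\alpha:=(1/n)_{n\ge1}\in\ell^2$ and
$$f(v,y):=\sum_{n=1}^\infty\frac1nf_n(v_n,y^n),\qquad C:=\{t\alpha\mid0\le t\le1/2\}.$$
The functions $f_n$ have a common Lipschitz constant, so $f$ is Lipschitz with some constant $K$. Thus the multipliers are bounded. Moreover, $f(\cdot,0)\ge\sigma_C$.

For $p\in C$ the function $f(v,y)-\langle p,v\rangle+K\|y\|$ attains its minimum at the origin. The sum rule for basic subgradients [11, Theorem 2.33] and (2.3) show that $\Lambda(x_p^*)\ne\emptyset$.

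Weak convergence implies convergence in each block. Hence any selection satisfies $(t,n\lambda^n(t))\in\partial f_n(0,0)$ for all $n$.

Let $I\subset[0,1/2]$ be a nondegenerate interval. The partition associated with $f_n$ has mesh at most $2^{-n}$. So there is $n_0$ such that, for all $n\ge n_0$, the interval $I$ contains at least $2^{n-n_0+1}$ intervals of this partition. As in the previous proof, choose $2^{n-n_0}$ new jump points for each $n\ge n_0$. This gives
$$\operatorname{Var}(\lambda;I)\ge\sum_{n\ge n_0}2^{n-n_0}\,\frac{\sqrt{\ln2}}{8n\,2^n}=\infty.\qquad\square$$

For one constraint, the concave selection of Theorem 3.3 is locally Lipschitz inside every segment. Our last example shows that with two constraints there need not be a continuous branch of multipliers, however short.

**Theorem 5.5 (a totally disconnected multiplier graph).** *There is a problem (2.2) with $V=\mathbb R$, $Y=\mathbb R^2$, and $C=[-1,1]$ whose origin is a global minimizer satisfying (1.3) and whose multiplier graph is totally disconnected. In particular, no selection is continuous on any nondegenerate interval.*

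**Proof.** Let $H(v):=v^2/2$ for $|v|\le1$ and $H(v):=|v|-1/2$ otherwise. Take a sequence $(s_k)_{k\ge1}$ dense in $(-1,1)$, and define
$$g(v,w):=2H(v)-\sum_{k=1}^\infty2^{-k}\,|v-s_k-2^{-k}w|.$$
This function is Lipschitz, and $g(v,0)-|v|$ is bounded.

Given $(v,w)$, choose signs $\epsilon_k\in\{-1,1\}$ with $\epsilon_k(v-s_k-2^{-k}w)\ge0$. Replacing each absolute value by the corresponding signed affine function gives a $C^1$ majorant of $g$ that agrees with $g$ at $(v,w)$. Put $\tau:=H'(v)\in[-1,1]$. By (2.1), a Fréchet subgradient at $(v,w)$ and its intercept must be
$$p=2\tau-\sum_k2^{-k}\epsilon_k,\qquad q=\sum_k4^{-k}\epsilon_k,\qquad\gamma=-\tau^2+\sum_k2^{-k}\epsilon_ks_k.\tag{5.4}$$
Thus Lemma 5.1 applies. Let $f$ be the resulting function. Since $f(v,0)=|v|$, the origin solves (2.2).

If $|w|\le1$, then $\epsilon_k(v-s_k)\ge-2^{-k}$. The number $\tau-s_k$ lies between $0$ and $v-s_k$, so
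$$\epsilon_k(\tau-s_k)\ge-2^{-k}\quad\text{for all }k.\tag{5.5}$$
The pairs $(\tau,\epsilon)\in[-1,1]\times\{-1,1\}^{\mathbb N}$ satisfying (5.5) form a compact set. Its image $S$ under the continuous map (5.4) is compact and contains $S(g)$.

The coordinate $q$ is injective on $S$. Indeed, $q$ determines $\epsilon$ by (5.4). Suppose that $\tau<\tau'$ both satisfy (5.5) with the same $\epsilon$. By density there is $k$ with $\tau+2^{-k}<s_k<\tau'-2^{-k}$, and then neither value of $\epsilon_k$ is possible. So $\epsilon$ determines $\tau$, and hence $p$ and $\gamma$.

It follows that $S$ is homeomorphic to a subset of the Cantor set $\{\sum_k\pm4^{-k}\}$. The map $(p,q,\gamma,e)\mapsto(p,\lambda)$ in (5.1) is continuous and injective on the compact, totally disconnected set $S\times E$. Its image is therefore totally disconnected. By (2.3), it contains the multiplier graph. $\square$

For $m\ge2$ we have thus found the worst-case order of the variation and shown that continuity cannot be required. We do not obtain a complete description of the multiplier graphs at minimizers in this case, such as Theorem 4.1(ii) gives for $m=1$.
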